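# MISCALIBRATED ROTARY-STATE GATED DELTANET: LOG-STAR DEPTH IS NECESSARY AND SUFFICIENT FOR STATE TRACKING BEYOND 2-GROUPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Known state-tracking constructions for linear recurrent networks are fragile: an error $\varepsilon$ in one angle breaks a modulo-3 counter after about $1/\varepsilon$ steps. We determine the depth needed to withstand such errors in Rotary-state Gated DeltaNet (Rose-GDN). In our model, an adversary shifts every key, angle, query and nonzero value once by a constant $\varepsilon$, and adds noise of size $\varepsilon$ to every readout. Saturated gates, zero values and the pointwise maps between layers remain exact, and states must stay bounded. If $\varepsilon$ is below a threshold that depends only on the number of automaton states, every finite automaton can be tracked for $T$ steps with $O(\log^* T)$ layers and polylogarithmically many heads. Conversely, if the transition monoid has a subgroup whose order is not a power of two, then $\frac12\log^* T-O(1)$ layers are necessary at any width. All other automata can be tracked forever at constant depth. Outside that class, the best horizon in this model is therefore a tower of exponentials whose height is proportional to the depth.

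## 1 INTRODUCTION

A recurrent model tracks a state when it composes a stream of updates and reports the result after every token. Linear recurrent networks can do this once their transitions include reflections or rotations (Grazzi et al., 2025; Siems et al., 2025). Rose-GDN combines one delta update with an input-dependent block rotation. One layer tracks every finite abelian group, and a finite stack tracks every finite automaton (Anonymous, 2026).

These guarantees assume exact parameters, and their behavior at finite precision was left open. The difficulty is structural. An affine recurrence that preserves its symbolic states cannot contract errors along the directions that separate them, so a systematic error accumulates linearly (Chung et al., 2026). This suggests that a horizon of $T$ steps requires keys and angles of accuracy about $1/T$.

We ask whether a stack of layers can reach any horizon with keys and angles of *constant* accuracy, and how many layers this takes. The network does not know the errors, and no layer can read its own state when choosing an update. Within the error model of Section 3, we obtain three results.

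- **A threshold theorem.** Below an error level that depends only on the number of states, every automaton is tracked for $T$ steps by $O(\log^*T)$ layers and polylogarithmically many heads.
- **A matching lower bound at any width.** If the transition monoid contains a group that is not a 2-group, networks with bounded states need $\frac12\log^*T-O(1)$ layers. The number of heads, their dimensions and the pointwise maps are unrestricted.
- **The source of the cost.** The depth is spent on keeping time. It drops to a constant if the input supplies an exact position counter, or if all groups in the monoid are 2-groups.

**Organization.** Section 2 recalls the architecture and the task, and Section 3 defines the error model. Section 4 states the theorems and explains their proofs. Sections 5 and 6 discuss earlier work and limitations. The appendices contain the full proofs.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\mathbf e_j$ for a coordinate vector. The number $\log^*T$ counts how often $\log_2$ must be applied to $T$ to reach a value at most one.

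## 2 BACKGROUND

### 2.1 Rotary-state Gated DeltaNet

A head with key dimension $n=2r$ has a state $\mathbf S_t\in\mathbb R^{d_v\times n}$ and computes

$$\mathbf S_t=\alpha_t\mathbf S_{t-1}(\mathbf I-\beta_t\mathbf k_t\mathbf k_t^\top)\mathbf R(\boldsymbol\theta_t)^\top+\beta_t\mathbf v_t\mathbf k_t^\top,\qquad \mathbf o_t=\mathbf S_t\mathbf q_t. \tag{1}$$

Here $\|\mathbf k_t\|=1$, $\alpha_t\in[0,1]$ and $\beta_t\in[0,2]$. The matrix $\mathbf R(\boldsymbol\theta)$ rotates the $j$th coordinate plane by $\theta_j$. The *transition matrix*, which multiplies $\mathbf S_{t-1}$, has norm at most one.

### 2.2 State tracking

An automaton $\mathcal A$ has a finite alphabet, $N$ states, and an initial state from which all states are reachable. To track it is to output its state after each token. Its *transition monoid* consists of the maps on states induced by words.

We call $\mathcal A$ *dyadic* if every subgroup of this monoid has order a power of two. Parity and all counter-free automata are dyadic. The word problems of $\mathbb Z_3$, $S_3$ and $S_5$ are not.

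## 3 MISCALIBRATED NETWORKS

As in Anonymous (2026), we allow arbitrary fixed pointwise maps between layers.

**Definition 1 (Network).** Each layer consists of finitely many heads. A head has an initial state and a finite table of *instructions* $(\alpha,\beta,\mathbf k,\mathbf v,\boldsymbol\theta,\mathbf q)$ with $\|\mathbf q\|\le1$. At each step, a fixed function of the current token and the current observed readouts of lower layers selects one instruction per head. The output is a fixed function of the current token and all current observed readouts.

**Definition 2 (Admissible run).** An *$\varepsilon$-miscalibration* is chosen once, before the input. It moves each of the following by at most $\varepsilon$:

- every key, which remains a unit vector;
- every angle, including zero angles;
- every query, nonzero value and initial state;
- every gate in the interior of its range, which remains in that range or at an endpoint.

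Different instructions are changed independently. Gates at endpoints and zero values are unchanged. A run is *admissible* if it uses such a miscalibration and each observed readout is within $\varepsilon$ of $\mathbf o_t$. This noise may be chosen adaptively.

**Definition 3 (Robust tracking).** A network tracks $\mathcal A$ *$(\varepsilon,B)$-robustly to length $T$* if, in every admissible run and at every time $t\le T$, its output is correct and all head states have norm at most $B$.

Some exemption for gates is unavoidable. If $\alpha=1$ could be lowered by $\varepsilon$, every transition would contract. Readout noise would then hide from $L$ layers all tokens older than $O(L\varepsilon^{-1}\log(B/\varepsilon))$ steps.

The exemptions need only hold approximately. A network that is robust at level $2\varepsilon$ also tolerates, at level $\varepsilon\le1$, an arbitrary state error of $\varepsilon/(2T)$ per step. Indeed, a copy that executes the same instructions without these state errors has readouts within $\varepsilon$ of the actual ones. For our constructions it therefore suffices to keep states, saturated gates and zero values to $O(\log T)$ bits. A sigmoid gate achieves this with a pre-activation of order $\log T$ that is known only up to a constant factor.

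## 4 STATE-TRACKING CAPABILITIES UNDER MISCALIBRATION

Table 1: Layer counts for tracking to length $T$. The exact column gives the sufficient counts of Anonymous (2026). The robust column uses Definition 3 with fixed, sufficiently small $\varepsilon>0$ and fixed $B\ge2$.

| Task | Exact parameters | Robust tracking |
|---|---|---|
| $\mathbb Z_2$ | $1$ | $O(1)$ |
| $\mathbb Z_3$ | $1$ | $\Theta(\log^*T)$ |
| Any dyadic automaton | $\le2^{N+1}+1$ | $O(1)$ |
| Any other automaton, including $S_5$ | $\le2^{N+1}+1$ | $\Theta(\log^*T)$ |

### 4.1 A threshold theorem

**Theorem 1 (Robust tracking).** *There is an absolute constant $C$, and for each $N$ there are $\varepsilon_0>0$ and $C_N$, such that the following hold for every $N$-state automaton $\mathcal A$ and every $T\ge2$.*

1. *A network with at most $C\log^*T+C_N$ layers tracks $\mathcal A$ $(\varepsilon_0,2)$-robustly to length $T$. It has at most $C_N(\log_2T)^{C_N}$ heads, with key and value dimensions at most $\max(16,2N)$.*
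2. *If each token also carries its exact position modulo a suitable $P\le C_N(\log_2T)^{C_N}$, then $C_N$ layers suffice.*
3. *If $\mathcal A$ is dyadic, a single network tracks it $(\varepsilon_0,2)$-robustly for all $T$.*

Because the errors are systematic, they can cancel each other. We construct sequences of $P$ instructions whose product is accurate to $\exp(-P^c)$, up to a small change of basis. A head can execute these sequences if it has a clock that counts $P$ steps.

Such a head can also rotate exponentially slowly, and this rotation supplies a clock that counts exponentially further. The slow rotation drifts, so the new clock ticks irregularly. The main work is to use irregular ticks without ever interrupting a sequence. After $O(\log^*T)$ rounds, the clock supports sequences accurate enough for the whole input. Appendices B and C give the proof.

### 4.2 A lower bound at any width

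**Theorem 2 (Depth lower bound).** *Let $\mathcal A$ be non-dyadic, $0<\varepsilon\le1/2$ and $B\ge1$. Every $L$-layer network that tracks $\mathcal A$ $(\varepsilon,B)$-robustly to length $T$ satisfies*

$$L\ge\tfrac12\log^*T-C(\mathcal A,\varepsilon,B).$$

*The constant does not depend on the number or dimensions of the heads, their tables, or the pointwise maps.*

The adversary feeds a periodic input and treats the layers in order. If a head receives instructions of period $P$, a small miscalibration makes all its undamped eigenvalues roots of unity of 2-power order. That order is at most doubly exponential in $P^2$, whatever the dimension. Readout noise then makes the layer exactly periodic on a long interval. The final period is the input period times a power of two, which cannot follow a cycle of odd length. Appendix D gives the proof.

**Corollary 1.** *For non-dyadic $\mathcal A$, fixed $0<\varepsilon\le\min(\varepsilon_0,1/2)$ and fixed $B\ge2$, the least depth for $(\varepsilon,B)$-robust tracking to length $T$ is $\Theta(\log^*T)$.*

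## 5 RELATED WORKS

**State-tracking capabilities.** Constant-depth constructions with exact parameters are known for RWKV-7, DeltaProduct, DeltaNet and Complex KDA (Peng et al., 2025; Siems et al., 2025; Merrill et al., 2026; Siems et al., 2026). We borrow from them, and from Anonymous (2026), the idea of buffering one block while executing the previous one. Their clocks depend on exact keys or angles. Shakerinava et al. (2026) characterize the groups tracked by diagonal models of each depth, also without miscalibration.

**Error control.** Chung et al. (2026) give the closest negative result, which concerns the inability of one affine recurrence to restore a displaced state. We instead cancel errors in the transitions before they accumulate. In their experiments, delta-rule models reach the longest tested length on parity but not on $\mathbb Z_6$ or $S_3$. This agrees qualitatively with the dyadic distinction.

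**Composite pulses.** Appendix B adapts ideas from quantum control. These are arbitrarily accurate pulse sequences (Brown et al., 2004), Euler tours in Cayley graphs (Khodjasteh & Viola, 2009), and self-correcting Pauli words without inverses (Bouland & Giurgică-Tiron, 2021). Its averaging step follows Kazhdan (1982). The binary frequencies in Appendix C come from phase estimation (Kitaev, 1995). Our contribution is the feedforward clock hierarchy that runs such sequences, and the proof that its depth is necessary.

## 6 CONCLUDING REMARKS

In the model of Section 3, a small constant miscalibration does not cap the horizon of Rose-GDN. It raises the required depth from a constant to $\Theta(\log^*T)$, except for dyadic automata. Counting modulo three is as hard in this respect as tracking $S_5$.

**Limitations and future work.** The constants are large, the threshold depends on $N$, and we make no claim about learning. Pointwise maps are exact and may depend on $T$. The lower bound assumes bounded states and uses errors in angles that are nominally zero. It therefore does not cover Gated DeltaNet without rotations, where the optimal depth remains open.

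## REFERENCES

Anonymous. Rotary-state Gated DeltaNet: Enhancing state tracking through rotation. Under review at ICLR 2027, 2026.

A. Bouland and T. Giurgică-Tiron. Efficient universal quantum compilation: An inverse-free Solovay–Kitaev algorithm. arXiv:2112.02040, 2021.

K. Brown, A. Harrow, and I. Chuang. Arbitrarily accurate composite pulse sequences. *Physical Review A*, 70, 2004.

J. Chung, H. Choi, and S. J. Kim. Rethinking state tracking in recurrent models through error control dynamics. arXiv:2605.07755, 2026.

R. Grazzi et al. Unlocking state-tracking in linear RNNs through negative eigenvalues. *ICLR*, 2025.

D. Kazhdan. On $\varepsilon$-representations. *Israel Journal of Mathematics*, 43, 1982.

K. Khodjasteh and L. Viola. Dynamically error-corrected gates for universal quantum computation. *Physical Review Letters*, 102, 2009.

A. Kitaev. Quantum measurements and the abelian stabilizer problem. arXiv:quant-ph/9511026, 1995.

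K. Krohn and J. Rhodes. Algebraic theory of machines I. *Transactions of the AMS*, 116, 1965.

G. Kuperberg. Breaking the cubic barrier in the Solovay–Kitaev algorithm. arXiv:2306.13158, 2023.

O. Maler. On the Krohn–Rhodes cascaded decomposition theorem. In *Time for Verification*, Springer, 2010.

W. Merrill, H. Jiang, Y. Li, A. Lin, and A. Sabharwal. Why are linear RNNs more parallelizable? arXiv:2603.03612, 2026.

B. Peng et al. RWKV-7 "Goose" with expressive dynamic state evolution. arXiv:2503.14456, 2025.

M. Shakerinava, B. Khavari, S. Ravanbakhsh, and S. Chandar. The expressive limits of diagonal SSMs for state-tracking. *ICLR*, 2026.

J. Siems et al. DeltaProduct: Improving state-tracking in linear RNNs via Householder products. *NeurIPS*, 2025.

J. Siems et al. Complex KDA: Understanding and enhancing the expressivity of Kimi Delta Attention. arXiv:2609.24797, 2026.

# APPENDIX

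## A ADDITIONAL BACKGROUND

**Cascades.** In a cascade, each component's update depends on the current token and the previous states of earlier components. The simulated state is a fixed function of the component states. Every $N$-state automaton is simulated by at most $2^N$ components with at most $N$ states each, all of whose updates are permutations or constant maps (Maler, 2010; Grazzi et al., 2025, Theorem 5). A dyadic automaton is simulated by a cascade of counters modulo two and two-state components with write and hold operations (Krohn & Rhodes, 1965).

**Solovay–Kitaev theorem.** Let a finite inverse-closed set of rational matrices generate a dense subgroup of $SO(n)$, where $n\ge3$. Then every element of $SO(n)$ is within $\eta$ of a word of length $O(\log^2(1/\eta))$, uniformly in the element (Kuperberg, 2023, Theorem 1.2). Passing to a subgroup of index two gives the same statement for $O(n)$.

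**Jacobian criterion.** Trigonometric polynomials are algebraically independent over $\mathbb C$ if and only if some full-row minor of their Jacobian is not identically zero. They form an integral domain, being Laurent polynomials in the variables $e^{i\phi_j}$.

## B COMPOSITE SEQUENCES

A *pulse* is an instruction with $\alpha=1$, $\mathbf v=0$, $\boldsymbol\theta=0$ and $\beta\in\{0,2\}$. Its miscalibrated transition matrix is orthogonal and within $O(\varepsilon)$ of the nominal one. Constants in this appendix depend on $n$.

**Lemma 1.** *Let $n\ge16$ be a power of two. There are a finite set of pulses and constants $\varepsilon_n,c,\ell_0>0$ with the following property. For all $g\in O(n)$ and $\ell\ge\ell_0$, one can fix a sequence $w(g,\ell)$ of exactly $\ell$ pulses. For every $\varepsilon$-miscalibration with $\varepsilon\le\varepsilon_n$, there is $Z\in O(n)$ with $\|Z-I\|=O(\varepsilon)$ such that, for all $g$ and $\ell$, the product of the transition matrices of $w(g,\ell)$ is within $\exp(-\ell^c)$ of $ZgZ^{-1}$.*

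*Proof.* **(i) Generators.** Index the coordinates by binary vectors. Let $K$ be the 2-group of maps $\mathbf e_x\mapsto\pm(-1)^{b\cdot x}\mathbf e_{x+a}$. Only scalars commute with $K$. Writing $\mathrm{Ad}_\gamma X=\gamma X\gamma^{-1}$, we obtain

$$\sum_{\kappa\in K}\mathrm{Ad}_\kappa X=0\quad\text{for every skew-symmetric }X. \tag{2}$$

Put

$$W=\tfrac12\begin{pmatrix}1&1\\1&-1\end{pmatrix}^{\otimes2}\otimes I_{n/4}.$$

Let $\tau$ be $W$, a sign change of one coordinate, or a transposition of two coordinates. Then $H_\tau=\langle K,\tau\rangle$ is a finite 2-group:

- $W$ is an involution that normalizes $K$.
- For a sign change, the underlying permutations are translations.
- For a transposition $(x\;y)$, the underlying permutations act by translations on the pairs $\{z,z+x+y\}$.

Let $\Gamma$ be generated by all the $H_\tau$. Its matrices have entries in $\mathbb Z[1/2]$, and it contains all signed permutations. If $\pi$ is a 3-cycle through three different $4\times4$ blocks of $W$, then $\operatorname{tr}(W\pi)$ is half an odd integer. This is not an algebraic integer, so $\Gamma$ is infinite.

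The diagonal sign matrices act by distinct characters on the basis $\mathbf e_x\mathbf e_y^\top-\mathbf e_y\mathbf e_x^\top$ of $\mathfrak{so}(n)$. Permutations act transitively on the corresponding lines. Hence $\Gamma$ acts irreducibly on $\mathfrak{so}(n)$. The Lie algebra of its closure is nonzero and invariant, so $\Gamma$ is dense in $O(n)$.

**(ii) Division by two.** Let $\mathcal R$ be the ring of integer combinations of the operators $\mathrm{Ad}_\gamma$, $\gamma\in\Gamma$. Summing over sign matrices shows that $\mathcal R$ contains $2^n$ times the projection onto each basis line. Multiplying by these operators and by permutations, and adding, gives $4^n\lambda\,\mathrm{Id}\in\mathcal R$ for every matrix entry $\lambda$ of any $\mathrm{Ad}_\gamma$.

These entries lie in $\mathbb Z[1/2]$. Their denominators are unbounded, since the $\mathrm{Ad}_\gamma$ are infinitely many orthogonal matrices. Thus $\frac12\mathrm{Id}\in\mathcal R$.

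Choose $y\in\mathbb Z\Gamma$ acting as $\frac12\mathrm{Id}$. Then $1-2y$ acts as zero and has odd coefficient sum. The sum of the elements of $K$ also acts as zero, and its coefficient sum is a power of two. An integer combination gives finitely supported integers $z_\gamma$ with

$$\sum_\gamma z_\gamma=1,\qquad\sum_\gamma z_\gamma\mathrm{Ad}_\gamma=0. \tag{3}$$

**(iii) Cancellation to first order.** Let the alphabet $\mathcal S$ consist of all elements of the $H_\tau$ and an extra letter $I'$ with value $I$. Consider the directed graph on $\Gamma$ with an edge $(\gamma,s)$ from $\gamma$ to $\gamma s$ for each $s\in\mathcal S$. For an integer combination $f$ of edges and a family $X=(X_s)$ of skew-symmetric matrices, put

$$Df(X)=\sum_{\gamma,s}f(\gamma,s)\,\mathrm{Ad}_\gamma X_s.$$

A word with value $g$ traces a path $f$ from $I$ to $g$. Replacing each letter $s$ by $e^{X_s}s$ changes its value to $(I+Df(X)+O(\|X\|^2))g$.

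Let $\mathcal M$ be the group of linear maps $Df$ for which $f$ has zero boundary. Translating $f$ shows that $\mathcal M$ is an $\mathcal R$-module, so it is closed under division by two. For $h,h'\in H=H_\tau$, a triangle in the graph gives

$$X_h+\mathrm{Ad}_hX_{h'}-X_{hh'}\in\mathcal M.$$

Let $\xi_H$ and $\xi$ be the averages of $X$ over $H$ and $K$. Averaging over $h'$ gives $X_h+\mathrm{Ad}_h\xi_H-\xi_H\in\mathcal M$. Averaging this over $h\in K$ and using (2) gives $\xi-\xi_H\in\mathcal M$. Therefore $X_h+\mathrm{Ad}_h\xi-\xi\in\mathcal M$.

Subtracting the corresponding cycle from the edge $(I,h)$ yields a combination $f_h$ with the boundary of a path from $I$ to $h$ and

$$Df_h=\xi-\mathrm{Ad}_h\xi. \tag{4}$$

For the identity letters, take instead $f_I=0$ and $f_{I'}=\sum_\gamma z_\gamma[(\gamma,I')-(\gamma,I)]$. These satisfy (4) by (3).

We now turn these combinations into words. Choose a closed directed walk that visits all of $\mathcal S$ and uses every edge occurring in any $f_s$. Let $\Omega$ be the sum of its left translates by $K$. Each translate passes through $I$, so $\Omega$ has connected support. By (2), $D\Omega=0$.

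For one sufficiently large integer $M$, every $f_s+M\Omega$ is positive on this support. It therefore has an Euler trail from $I$ to $s$. Let $\sigma(s)$ be the word along that trail. Its first-order error is (4). Moreover, $\sigma(I')$ has one more $I'$ and one fewer $I$ than $\sigma(I)$, and all other letter counts agree.

**(iv) Iteration.** Write each nonidentity letter as a product of at most $n$ reflection pulses. Represent $I$ by one pulse with $\beta=0$, and $I'$ by two such pulses. Let $g_s^{(j)}$ be the actual matrix of $\sigma^j(s)$ expanded into pulses.

Suppose $\|Z_j^{-1}g_s^{(j)}Z_j-s\|\le\delta_j$ for all $s$, starting from $Z_0=I$ and $\delta_0=O(\varepsilon)$. Write these conjugates as $e^{X_s}s$. By (4),

$$Z_j^{-1}g_s^{(j+1)}Z_j=e^\xi se^{-\xi}+O(\delta_j^2).$$

We may thus take $Z_{j+1}=Z_je^\xi$ and $\delta_{j+1}=O(\delta_j^2)$. For small $\varepsilon$, the $Z_j$ converge to some $Z=I+O(\varepsilon)$, and

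$$\|g_s^{(j)}-ZsZ^{-1}\|=O(2^{-2^j}). \tag{5}$$

The expansion of $\sigma^j(s)$ has at most $n\Lambda^j$ pulses, for a constant $\Lambda\ge2$. By the letter counts in (iii) and induction, $\sigma^j(I')$ has exactly one more pulse than $\sigma^j(I)$.

**(v) Exact length.** Choose the largest $j$ with $n\Lambda^j\le\ell^{1/3}$. By the Solovay–Kitaev theorem, a word of at most $\ell^{1/3}$ letters approximates $g$ within $\exp(-c_0\ell^{1/6})$, for a constant $c_0>0$. Apply $\sigma^j$ to this word. This uses at most $\ell^{2/3}$ pulses.

The two identity words have lengths $a$ and $a+1$, with $a\le\ell^{1/3}$. Copies of them fill any remaining length of at least $a(a-1)$, so we can pad to exactly $\ell$ pulses. By (5), the additional error is $O(\ell\,2^{-2^j})$. Since $2^j$ is at least a fixed positive power of $\ell$, the lemma follows. ∎

## C PROOF OF THEOREM 1

A *signal* is a finite-valued quantity that, in every admissible run, is a fixed function of the current token and the observed readouts of the layers built so far. Every instruction below is either an orthogonal update without a write or a reset to a vector of norm $1+O(\varepsilon)$. All states therefore have norm at most two for small $\varepsilon$.

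### C.1 Registers and dyadic automata

Use heads with $n=2$, $d_v=1$, $\mathbf q=\mathbf e_1$ and initial state $\pm\mathbf e_1^\top$. We rely on one fact: every $2\times2$ orthogonal matrix with determinant $-1$ is an involution, however it is miscalibrated.

*Registers.* To write a bit, use $\alpha=0$, $\beta=2$, $\mathbf k=\mathbf e_1$ and $\mathbf v=\pm1/2$. To hold it, use the reflection pulse with key $\mathbf e_2$, whose actual matrix is $U=\operatorname{diag}(1,-1)+O(\varepsilon)$. Since $U^2=I$, the sign of the readout retains the bit forever. Parallel heads store several bits.

*Delays.* Repeating the reflection pulse with key $\mathbf e_1$ gives the signal $t\bmod2$. Two registers, written at odd and even times respectively, then delay any signal by one step. A *delayed register* shows its content before the current write.

*Toggles.* Given a bit signal $b_t$, apply $U$ at odd times. At even times apply $U$ if $b_{t-1}=b_t$. Otherwise apply the instruction with $\alpha=1$, $\beta=0$ and $\theta=\pi$, whose actual matrix is $U'$. Each pair of steps acts as $I$ or as the involution $UU'=\operatorname{diag}(-1,1)+O(\varepsilon)$. The readout sign, together with $b_t$ at odd times, therefore gives $\sum_{i\le t}b_i\bmod2$.

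Each device takes $O(1)$ layers and works for all time below an absolute error level. Together they implement the dyadic cascade of Appendix A. This proves part 3.

### C.2 Driving a head with an irregular clock

A *clock of scale $P$* provides, in each admissible run, tick times $0=t_0<t_1<\cdots$ with

$$P\le t_{k+1}-t_k\le P^2.$$

The tick indicator and the *age* $a_t=t-t_k$, for $t_k<t\le t_{k+1}$, must be signals. The tick times may depend on the errors.

A cascade of toggles counts modulo any fixed power of two. It gives a clock of any constant scale at constant depth.

Given a clock, put $F=\lfloor P/4\rfloor$ and define *sampling times* $u_k=t_k+3F$, with $u_{-1}=0$. A delayed register, written at ticks, makes the previous gap $G_k=t_k-t_{k-1}$ a signal throughout $(t_k,t_{k+1}]$. Set $G_0=0$.

**Lemma 2.** *Let $n$ be as in Lemma 1, let $\varepsilon\le\varepsilon_n$, and let $P$ be sufficiently large. Suppose that a signal specifies $g_k\in O(n)$ throughout $(t_k,u_k]$. With $O(1)$ further layers, a head can be driven so that its transition product over $(u_{k-1},u_k]$ is within*

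$$\eta=\exp(-P^{c_1})$$

*of $Zg_kZ^{-1}$, where $c_1>0$ depends only on $n$. If $d_v=1$, the signal may also request a reset to $\mathbf e_x^\top+O(\varepsilon)$. The same estimate then holds for the product after the reset.*

*Proof.* After each sampling time, repeat $w(I,F)$ until the next tick $t_k$. Finish the copy in progress, which takes $e=(-G_k)\bmod F$ further steps. Next execute $w(I,2F-e)$, which ends at $t_k+2F$. Then execute $w(g_k,F)$, which ends at $u_k$. For $k=0$, start this schedule at time zero with $e=0$.

For a reset, replace the last sequence by the instruction $\alpha=0$, $\beta=2$, $\mathbf k=\mathbf e_x$, $\mathbf v=1/2$, followed by $w(g_k,F-1)$.

The current instruction is determined by $a_t$, $G_k$ and the command. No sequence is interrupted. At most $P^2$ sequences occur between consecutive samples, and each has error at most $\exp(-(F-1)^c)$. Adding these errors proves the claim. ∎

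For a driven head with $d_v=1$, the factors $Z^{-1}Z$ cancel between samples. After $m$ samples since the start or the last reset, its state is within $O(\varepsilon+m\eta)$ of the nominal state.

### C.3 Lengthening a clock

**Lemma 3.** *There are absolute constants $c_2,P_*>0$ such that the following holds below an absolute error level. If $P\ge P_*$ and $P^3\le P'\le\exp(P^{c_2})$, a clock of scale $P$ yields a clock of scale $P'$ using $O(1)$ further layers and $O(\log P')$ further heads.*

*Proof.* Use $n=16$ and $c_2=c_1/2$, so that $(P')^2\eta\to0$ as $P\to\infty$.

**(i) An observable that survives drift.** The function $f(\mathbf o)=\|\mathbf o\|_1$ is 4-Lipschitz. It is nonconstant on every great circle of the unit sphere, because it is a positive sinusoid on any arc with a fixed sign pattern. By compactness, its range on every great circle has length at least $12\delta$, for an absolute $\delta>0$.

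Drive a head with $d_v=16$, $\mathbf S_0=I$ and $\mathbf q=\mathbf e_1$. At every sample, command the rotation $g$ of the first plane by $\varphi=\delta/(16P')$. Let $Y_k$ be the actual transition product up to $u_k$, conjugated so that $\|Y_{k+1}-Y_kg\|\le\eta$.

The observed readout is $\hat{\mathbf o}_k=Y_k\mathbf e_1+O(\varepsilon)$, uniformly in $k$. For small $\varepsilon$ and large $P$,

$$|f(\hat{\mathbf o}_k)-f(Y_k\mathbf e_1)|\le\frac\delta8,\qquad|f(Y_{k+1}\mathbf e_1)-f(Y_k\mathbf e_1)|\le\frac\delta{2P'}. \tag{6}$$

**(ii) New ticks.** Put $z_k=\lfloor f(\hat{\mathbf o}_k)/\delta\rfloor$. By (6), consecutive values differ by at most one. Keep a bit in a register, initially one. At $u_k$, write zero if $z_k\equiv2\pmod4$ and write one if $z_k\equiv0\pmod4$. Declare a new tick when the bit changes from zero to one. Time zero is also a new tick.

Before each later new tick, and after the preceding one, there is a sample with $z\equiv2$. From that sample to the tick, the observed value of $f$ changes by more than $\delta$. By (6), this takes at least $P'$ samples. Thus new gaps are at least $P'$.

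For the upper bound, put $m=\lceil2\pi/\varphi\rceil=O(P')$. For $0\le i\le m$, the vector $Y_{k+i}\mathbf e_1$ is within $m\eta\le\delta/16$ of $Y_kg^i\mathbf e_1$. The latter vectors traverse a great circle in steps of $\varphi\le\delta/16$. The observed values of $f$ therefore span more than $10\delta$.

Consequently $z$ passes through at least eleven consecutive levels. It visits a level congruent to two and later one congruent to zero, which produces a new tick. New gaps are thus at most $(m+1)P^2\le(P')^2$ for large $P$.

**(iii) New ages.** Choose $J=O(\log P')$ with $2^J>(P')^2$. For each $1\le j\le J$, drive two heads with $d_v=1$, initial state $\mathbf e_1^\top$, and queries $\mathbf e_1$ and $\mathbf e_2$.

At sample $k$, command a rotation of the first plane by $2\pi(u_k-u_{k-1})/2^j$. This angle is available, because $u_k-u_{k-1}$ equals $G_k$ for $k\ge1$ and $3F$ for $k=0$. Request a reset to $\mathbf e_1^\top$ if $u_{k-1}$ was a new tick. A delayed register supplies this flag.

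Let $A_k\le(P')^2$ be the new age at $u_k$. The readouts give the cosine and sine of $2\pi A_k/2^j$ with error $O(\varepsilon+(P')^2\eta)$. Two distinct integers below $2^J$ give antipodal points for some $j$. Hence the readouts determine $A_k$.

At $u_k$, write $A_k$ to a delayed register, or write zero if $u_k$ is a new tick. For $u_k<t\le u_{k+1}$, the new age is this content plus $t-u_k$. The latter equals $a_t-3F$ if $a_t>3F$, and $a_t+G_{k+1}-3F$ otherwise. Initializing the register to $3F$ makes the same formula valid for $t\le u_0$. The new age is therefore a signal. ∎

### C.4 Tracking the automaton

Let $n$ be the least power of two with $n\ge\max(16,N)$. Choose $P$ polylogarithmic in $T$ so that Lemma 2 applies and $T\eta$ is below a small constant depending on $n$.

To obtain a clock of scale $P$, repeatedly replace the scale $p$ by $\lceil(\log p)^{1/c_2}\rceil$ until it falls below a sufficiently large absolute constant. This takes $O(\log^*T)+O_N(1)$ steps. Start with a toggle counter at the last scale and apply Lemma 3 in reverse order.

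Now take one component of the permutation–reset cascade of Appendix A, and suppose that its current update $f_t$ is a signal. Use $P^2$ registers, writing $f_t$ to register number $a_t$. The composite of the updates since the last tick is then a signal. At each tick, store this composite in a delayed register. Throughout $(t_k,t_{k+1}]$, that register holds the composite $h_k$ of the preceding gap, with $h_0$ the identity.

The map $h_k$ is a permutation or a constant. Drive a head with $d_v=1$ that encodes component state $y$ as $\mathbf e_y^\top$. Command the permutation matrix of $h_k$, or the corresponding reset followed by the identity. Use the unit query proportional to $(1,2,\ldots,n)^\top$.

At $u_k\le T$, the head encodes the component state at time $t_k$, with error $O(\varepsilon+T\eta)$. For $\varepsilon\le\varepsilon_0(N)$, its readout identifies that state. Store the result in a register initialized to the component's initial state.

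If $a_t\ge3F$, this register holds the state at the last tick. If $a_t<3F$, applying $h_k$ to its content gives that state. Applying the buffered updates then gives the current state. A delay supplies the previous state to later components.

Each component uses $O(1)$ layers and $O_N(P^2)$ heads, and there are at most $2^N$ components. This proves part 1. An exact position modulo $P$ is itself a clock of scale $P$, which proves part 2. ∎

## D PROOF OF THEOREM 2

Constants in this appendix depend on $\varepsilon$ and $B$, but not on any head dimension.

### D.1 Polynomials on small boxes

**Lemma 4.** *Let $f\ne0$ be a trigonometric polynomial in $m$ variables, of degree at most $d\ge1$ in each, with Fourier coefficients in $H^{-1}\mathbb Z[i]$. Let $0<\delta\le1$, and let $Q_0$ be the least power of two with $Q_0\ge4\pi d/\delta$. Every box of half-side $\delta$ contains a point whose coordinates are multiples of $2\pi/Q_0$ and at which*

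$$|f|\ge H^{-1}Q_0^{-2dm}.$$

*Proof.* Some Fourier coefficient has modulus at least $H^{-1}$, so $\sup|f|\ge H^{-1}$. Each side of the box contains $2d+1$ consecutive multiples of $2\pi/Q_0$. Their images on the unit circle are at least $4/Q_0$ apart.

Lagrange interpolation bounds the supremum in one variable by $(2d+1)(Q_0/2)^{2d}\le Q_0^{2d}$ times the maximum over these nodes. Apply this to each variable in turn. ∎

### D.2 Locking one head

**Lemma 5.** *Let $P$ be sufficiently large and put $Q=2^{2^{P^2}}$. For every head and every sequence of $P$ of its instructions, there is an $\varepsilon$-miscalibration, leaving the queries unchanged, for which the product $A$ of the transition matrices satisfies*

$$A^Q=\Pi+E,\qquad\Pi E=E\Pi=0,\qquad\|E\|\le\frac{\varepsilon}{8B},$$

*where $\Pi$ is an orthogonal projection.*

*Proof.* If some instruction in the sequence has $\alpha<1$, replace that gate by $\max(0,\alpha-\varepsilon)$. Then $\|A\|\le1-\varepsilon$, and $\Pi=0$ works. Assume from now on that all $\alpha$ equal one.

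**(i) Removing the dependence on dimension.** Let $p\le P$ be the number of distinct instructions used, and let $M$ be the least power of two with $M\ge2\pi/\varepsilon$. Round all their angles to multiples of $2\pi/M$. This moves each angle by at most $\varepsilon/2$. Round each interior $\beta$ to an interior multiple of $1/M$.

Identify each rotation plane with $\mathbb C$. Let $\mathbf z_j\in\mathbb C^p$ list the components of the $p$ keys in plane $j$, so that $\sum_j\|\mathbf z_j\|^2=p$. Choose a net of the unit sphere of $\mathbb C^p$ with mesh $\varepsilon/(8\sqrt p)$ and at most $(24\sqrt p/\varepsilon)^{2p}$ points.

Replace $\mathbf z_j$ by $\|\mathbf z_j\|\boldsymbol\nu_j$, where $\boldsymbol\nu_j$ is a net point nearest to its direction, or any net point if $\mathbf z_j=0$. Renormalize the keys. Each key has moved by at most $\varepsilon/4$.

Group together the planes that have the same $\boldsymbol\nu_j$ and the same $p$ rounded angles. Within a group, all keys are complex multiples of one unit vector. Let $V$ be the direct sum of these complex lines, one per group. Its real dimension, which we now call $n=2r$, satisfies

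$$n\le\exp(O(P\log P)). \tag{7}$$

From here on, we move keys only within $V$ and change angles by amounts that are constant on each group. Both $V$ and $V^\perp$ remain invariant. On $V$, the transitions are those of a head with $r$ planes. On the part of $V^\perp$ in group $j$, the product $A$ rotates by the sum $\Theta_j$ of that group's $P$ angles.

Write $A_V$ for the restriction to $V$. Let $\phi$ collect the group angles and the spherical coordinates of the keys in $V$. A box of half-side $\varepsilon/(2n)$ around the current $\phi$ consists of admissible miscalibrations.

The entries of $A_V$ are trigonometric polynomials in at most $2nP$ variables. They have degree at most $2P$ in each variable and coefficients in $(2^{2n+1}M)^{-P}\mathbb Z[i]$.

Call a positive number *moderate* if it and its inverse are at most $\exp((nP)^{O(1)})$. By (7), $Q$ exceeds any fixed power of such a bound once $P$ is large.

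**(ii) Some $\beta$ is interior.** Consider $f=\det(I-A_V\otimes A_V)$. We first show that $f$ is not identically zero.

Give every instruction the key $\mathbf k=r^{-1/2}(1,0,\ldots,1,0)^\top$. Give one instruction with interior $\beta$ the angles $\pi j/(r+1)$, and let $R$ be its rotation. Give all other instructions zero angles. The vector $\mathbf k$ is cyclic for $R^\top$, since the eigenvalues are distinct and $\mathbf k$ has a component along each eigenvector.

Suppose a row vector loses no norm under $A_V^n$. It must be orthogonal to $\mathbf k$ before each use of the distinguished instruction. Between these uses, its component along $\mathbf k$ can only change sign, and the other components are fixed. Its value $\mathbf s$ before the first use therefore satisfies $\mathbf s(R^\top)^i\mathbf k=0$ for $0\le i<n$. Hence the vector is zero. So $\|A_V^n\|<1$ at this point, and $f\ne0$.

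Lemma 4 gives a point of the box where $|f|$ is moderate and all angles are multiples of $2\pi/Q_0$. Since $Q_0$ divides $Q$, we have $A^Q=I$ on $V^\perp$.

The determinant $f$ is the product of the $n^2$ numbers $1-\lambda\mu$ over pairs of eigenvalues of $A_V$. Each has modulus at most two. Taking $\mu=\bar\lambda$ shows that the spectral radius is at most $1-\gamma$ for a moderate $\gamma$.

In a Schur form of $A_V$, the strictly triangular part has norm at most two. Expanding the $Q$th power gives

$$\|A_V^Q\|\le n(2Q)^n(1-\gamma)^{Q-n}\le\frac{\varepsilon}{8B}.$$

Take $\Pi$ to be the projection onto $V^\perp$.

**(iii) All $\beta$ are zero or two.** Now $A$ is orthogonal. Let $m$ count the reflection steps in the sequence. If $m=0$, then $A^M=I$ already. Suppose $m\ge1$, and put

$$\Phi_\rho=(\cos\Theta_1,\ldots,\cos\Theta_r,\ \operatorname{tr}A_V,\ldots,\operatorname{tr}A_V^\rho).$$

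*Claim.* For some $\rho\in\{r-1,r\}$, the components of $\Phi_\rho$ are algebraically independent, and the spectrum of $A_V$ always consists of $\rho$ pairs $e^{\pm i\psi_j}$ and $n-2\rho$ fixed eigenvalues in $\{1,-1\}$.

To prove this, consider the special family in which all reflection instructions share one key $\mathbf k$ and one angle vector $\boldsymbol\theta$, while the other instructions have zero angles. Then $\Theta_j=m\theta_j$ and $A_V=U^m$, where $U=(I-2\mathbf k\mathbf k^\top)\mathbf R(\boldsymbol\theta)^\top$.

Let $w_j$ be the squared norm of $\mathbf k$ in plane $j$. The rank-one determinant formula gives

$$\det(zI-U)=(z^2-1)\sum_{j=1}^rw_j\prod_{l\ne j}(z^2-2z\cos\theta_l+1).$$

Thus $U$ has eigenvalues $1$ and $-1$. The cosines of its other eigenvalue angles are the roots of $\sum_jw_j\prod_{l\ne j}(x-\cos\theta_l)$.

When the $\cos\theta_l$ are distinct, partial fractions show that any $r-1$ points strictly interlacing them are such roots, for suitable positive $w_j$ with sum one. Hence $\boldsymbol\theta$ and these $r-1$ eigenvalue angles fill an open set. On the special family, the image of $\Phi_{r-1}$ therefore has nonempty interior in $\mathbb R^{2r-1}$. In particular, its components are algebraically independent.

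If $m$ is odd, $A_V$ always has determinant $-1$ and hence the eigenvalues $1$ and $-1$. Take $\rho=r-1$. If $m$ is even and the components of $\Phi_r$ are independent, take $\rho=r$.

In the remaining case, $g=\det(I-A_V)$ is algebraic over $\mathbb C(\Phi_{r-1})$. Indeed, the characteristic polynomial of a matrix in $SO(2r)$ is a polynomial in its first $r$ power traces. Choose a nonzero polynomial relation $\Psi(\Phi_{r-1},g)=0$ of least degree in $g$.

On the special family, $g=0$. So $\Psi(\cdot,0)$ vanishes on an open set, and $\Psi$ is divisible by its last variable. Minimality now forces $g\equiv0$. Thus $A_V$ always has the eigenvalue $1$, with even multiplicity, and $\rho=r-1$ works. This proves the claim.

By the Jacobian criterion, $\Phi_\rho$ has a nonzero minor of size $r+\rho$. Lemma 4 gives a point $\phi_*$ in the concentric half-size box at which this minor has moderate modulus.

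By Bernstein's inequality, all first and second partial derivatives of $\Phi_\rho$ are at most $(nP)^{O(1)}$. The corresponding square Jacobian at $\phi_*$ therefore has a moderate least singular value. The quantitative inverse function theorem shows that the image of the box contains a ball of moderate radius around $\Phi_\rho(\phi_*)$.

Round the angles $\Theta_j$ and $\psi_j$ at $\phi_*$ to multiples of $2\pi/Q$. The resulting vector of cosines and traces differs from $\Phi_\rho(\phi_*)$ by $O(n^3/Q)$. It is therefore attained at some point of the box.

By Newton's identities, the first $\rho$ traces determine the multiset of the $\cos\psi_j$. At this point, all eigenvalues on both $V$ and $V^\perp$ are thus $Q$th roots of unity. Since $A$ is orthogonal, $A^Q=I$. Take $\Pi=I$. ∎

### D.3 Locking the network

Since $\mathcal A$ is not dyadic, a subgroup of its transition monoid has an element of odd prime order $p$. The subgroup acts faithfully by permutations on the image of its identity. Hence there are words $w$ and $z$ such that the state reached by $w$ lies on a cycle of length $p$ under $z$.

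Feed the input $wzzz\cdots$. Put $\kappa=\varepsilon/(16B)$. Let $P_0$ be $|z|$ times a power of two, large enough for Lemma 5 and at least $\max(|w|,1/\kappa)$. Define

$$P_{i+1}=P_i\,2^{2^{P_i^2}}.$$

Suppose, for a contradiction, that

$$\kappa^L(T-|w|)\ge2P_L. \tag{8}$$

We construct an admissible run and nested time intervals $J_i$ with $|J_i|\ge\kappa^i(T-|w|)$. On $J_i$, the tokens and the observed readouts of the first $i$ layers will be $P_i$-periodic. Start with $J_0=(|w|,T]$.

Given $J_i$, each head of layer $i+1$ receives $P_i$-periodic instructions there. Miscalibrate each head by Lemma 5. This does not affect the lower layers.

Starting at its left end, cut $J_i$ into $m=\lfloor|J_i|/P_{i+1}\rfloor$ blocks of length $P_{i+1}$, numbered from zero. By (8), $\kappa|J_i|\ge P_{i+1}$. For one head, let $\mathbf S^{(j)}$ be its state at the start of block $j$, and let $\mathbf S^{(m)}$ be its state after the last block.

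Every block applies the same affine map, with linear part $\Pi+E$. With $\Delta=\mathbf S^{(1)}-\mathbf S^{(0)}$, we have

$$\mathbf S^{(j+1)}-\mathbf S^{(j)}=\Delta\Pi+\Delta E^j\qquad(j\ge1).$$

Boundedness gives $\|\Delta\|\le2B$. It also gives $\|\Delta\Pi\|\le2B/m$, because $(\mathbf S^{(m)}-\mathbf S^{(0)})\Pi=m\Delta\Pi$. Hence, for $1\le j\le\varepsilon m/(4B)$,

$$\|\mathbf S^{(j)}-\mathbf S^{(1)}\|\le\frac{2Bj}m+4B\|E\|\le\varepsilon.$$

Transitions and queries have norm at most one. The readouts in block $j$ are therefore within $\varepsilon$ of the corresponding readouts in block $1$. Choose the noise to make the observed readouts equal to those of block $1$, and use zero noise for this layer at other times.

The same blocks work for every head of the layer. Let $J_{i+1}$ be their union. Its length is $P_{i+1}\lfloor\varepsilon m/(4B)\rfloor\ge\kappa|J_i|$, which completes the induction.

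The output is now $P_L$-periodic on an interval of length at least $2P_L$. This interval contains two times, $P_L$ apart, that end copies of $z$. The number of copies between them is a power of two and is not divisible by $p$. The true states differ while the outputs agree, a contradiction.

So (8) fails. Since $\kappa^{-L}\le P_L$ and $|w|\le P_L$, it follows that $T<P_L^3$. Finally, $P_{i+1}^3\le2^{2^{P_i^3}}$ for every $i$. Therefore

$$\log^*T\le2L+\log^*(P_0^3),$$

and $P_0$ depends only on $\mathcal A$, $\varepsilon$ and $B$. ∎
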